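Claude

*Autonomous unpublished manuscript*

UDC 517.5 &emsp; MATHEMATICS

# ON UNIQUENESS IN THE COMPLEX PROBLEM OF V. A. MARKOV AND GRACE'S THEOREM FOR SEVERAL RELATIONS

**1.** Let $G\subset\mathbb C$ be a compact set with at least $n+1$ points, and let $f$ be a continuous complex function on $G$. We impose on the polynomial $F(a;z)=\sum_{j=0}^n a_jz^j$ the independent conditions

$$\sum_{j=0}^n a_j\alpha_j^{(t)}=\alpha_t,\qquad t=1,\dots,p\quad(1\le p\le n-1),\tag{1}$$

and consider, under these conditions, V. A. Markov's problem ⁽¹⁾

$$\rho=\min_a\max_{z\in G}|F(a;z)-f(z)|.\tag{2}$$

V. D. Koromyslichenko ⁽²⁾ described its solutions through their deviation points, and constructed relations that make a given polynomial a solution. We ask how one can read off from the relations a disc on which the solution is always unique. Put

$$u_t(z)=\sum_{j=0}^n\binom nj\alpha_j^{(t)}(-z)^{n-j},$$

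and let $\Omega$ be the Wronskian of $u_1,\dots,u_p$. Denote by $R(n,p)$ the largest radius $R$ with the following property: whenever $\Omega\ne0$ in $|z|<1$, problem (2) has a unique solution for all $G\subset\{|z|<R\}$, all $f$ and all $\alpha_t$. We prove that

$$10^{-4}\Big(1-\frac pn\Big)\le R(n,p)\le 3\Big(1-\frac pn\Big),\qquad 1\le p\le n-1.\tag{3}$$

Thus one fixed disc serves for all degrees, even when the relations number, say, half of the degree. We also show that $R(n,n-1)\sim\pi/(2n)$.

For $p=1$, Grace's apolarity theorem ⁽³,⁴⁾ gives $R(n,1)\ge1$. For $p\ge2$ the closest result known to us is the Wronskian localisation lemma of M. J. Colbrook (⁽⁵⁾, Lemma 2.1). It is proved by compactness and yields $R(n,p)>0$ without an estimate. Relations expressing that a derivative of $F$ is proportional to a given polynomial lead to classical questions of Alexander and Kakeya ⁽⁴⁾. The real counterpart, for real spaces whose Wronskian has only real zeros, is the disconjugacy theorem of Karp and Purbhoo ⁽⁶⁾.

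Our one deep tool is a theorem of Mukhin, Tarasov and Varchenko ⁽⁷⁾. Eremenko and Zhang ⁽⁸⁾ have already used this circle of ideas to bound the coefficients and solutions of a differential equation from above in terms of the zeros of its Wronskian. Here we need a lower bound for a particular solution (Sections 2 and 3), and a disconjugacy test with a constant independent of the order (Section 4).

Throughout, $k=n+1-p$, and $V$ is the $k$-dimensional space of polynomials satisfying (1) with all $\alpha_t=0$. Its Wronskian is $W$, and $\mathcal D$ is the monic differential operator of order $k$ with kernel $V$. By Kolmogorov's theorem ⁽⁹⁾, the solution of (2) is unique for every $f$ if and only if no nonzero element of $V$ has $k$ distinct zeros in $G$.

The polynomials $\Omega$ and $W$ have the same zeros. Indeed, $u_t(z)$ is the value of the left side of (1) on $(\zeta-z)^n$. Hence $\Omega(z)=0$ means that $V$ contains a nontrivial combination of $(\zeta-z)^k,\dots,(\zeta-z)^n$, and this means $W(z)=0$.

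For $W(z)\ne0$ let $K(\cdot,z)\in V$ be the Cauchy function of $\mathcal D$. We write

$$K(\zeta,z)=\frac{(\zeta-z)^{k-1}}{(k-1)!}\,\psi(\zeta,z),\quad \psi(z,z)=1,\qquad \kappa(\zeta,z)=\mathcal D_\zeta\big[(\zeta-z)K(\zeta,z)\big].\tag{4}$$

These functions are rational, and $\kappa(z,z)=k$. The subscripts $z$ and $\zeta$ on a function denote derivatives in its second and first argument, respectively.

**2.** Call $V$ *generic* if $W$ has $N=kp$ distinct zeros $w_1,\dots,w_N$. Generic spaces are dense in the Grassmannian, since the Wronski map is a finite morphism onto $\mathbb P^{N}$. Suppose for now that $V$ is generic.

Let $e^{(s)}_{ij}$ be the matrix units acting in the $s$-th factor of the Hermitian space $(\mathbb C^k)^{\otimes N}$. With $\partial=d/d\zeta$, put

$$L_{ij}(\zeta)=\sum_{s=1}^N\frac{e^{(s)}_{ji}}{\zeta-w_s},\qquad M_{ij}=\delta_{ij}\partial-L_{ij},\qquad \mathbf D=\sum_{\tau\in S_k}\operatorname{sgn}\tau\;M_{1\tau(1)}\cdots M_{k\tau(k)}.$$

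We use the following case of Theorem 6.1 of ⁽⁷⁾: *there is a unit vector $v$, a highest weight vector for $\mathfrak{gl}_k$ of weight $(p,\dots,p)$, such that $\mathbf D(hv)=(\mathcal Dh)v$ for every scalar function $h$.*

Adjoin a tensor factor $\mathbb C^k$ numbered $0$, with standard basis $\mathbf e_i$, and let $P_s$ interchange the factors $0$ and $s$. The block matrix $(L_{ij})$ is then

$$L(\zeta)=\sum_s \frac{P_s}{\zeta-w_s}.$$

The vector $v$ spans the representation $\det^p$. Therefore the unit vectors $\xi_i=\mathbf e_i\otimes v$ lie in the isotypic component $\mathcal S$ of highest weight $\lambda=(p+1,p,\dots,p)$. This component is invariant under all $P_s$. For an operator $X$ on $\mathcal S$ put $\langle X\rangle=k^{-1}\sum_i(X\xi_i,\xi_i)$.

**Lemma 1.** *For real $x_s$, the norm of $\sum x_sP_s$ on $\mathcal S$ is at most $n\max|x_s|$.*

*Proof.* By convexity it suffices to take $x_s=\pm1$. The operator is then $J_I-J_{I^c}$ for a set of indices $I$, where $J_I=\sum_{s\in I}P_s$.

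By Schur–Weyl duality, $\mathcal S$ is a multiple of the irreducible representation $\lambda$ of $S_{N+1}$. The self-adjoint operator $J_I$ is conjugate to a Jucys–Murphy element, so its eigenvalues are contents of boxes of $\lambda$ ⁽¹⁰⁾. These lie in $[1-k,p]$. The same holds for $J_{I^c}$, and the difference has norm at most $p+k-1=n$. ∎

Consequently, if $\zeta$ is at distance at least $d$ from the zeros of $W$, and $|\omega|=1$, then on $\mathcal S$

$$\omega L(\zeta)=A+iB,\qquad A=A^*,\quad B=B^*,\qquad \|A\|,\|B\|\le n/d.\tag{5}$$

In a simply connected domain free of zeros of $W$, define $\Phi(\zeta,z)$ by $\Phi_\zeta=L(\zeta)\Phi$ and $\Phi(z,z)=I$. The next lemma is a form of the Cramer and Newton identities for Manin matrices ⁽¹¹⁾. We include the proof.

**Lemma 2.** $\kappa(\zeta,z)=k\langle\Phi(\zeta,z)\rangle$.

*Proof.* The commutator

$$[M_{ij},M_{lm}]=\delta_{lm}L'_{ij}+\delta_{lj}L'_{im}-\delta_{ij}L'_{lm}-\delta_{im}L'_{lj}$$

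is symmetric in $j$ and $m$. Let $\theta_1,\dots,\theta_k$ be Grassmann variables commuting with all $M_{ij}$, and let $\Theta=\theta_1\cdots\theta_k$. By the symmetry just noted, the elements $\eta_i=\sum_jM_{ij}\theta_j$ anticommute. Also $\eta_1\cdots\eta_k=\mathbf D\Theta$.

Define differential operators $C_{ji}$ by

$$C_{ji}\Theta=(-1)^{i-1}\theta_j\,\eta_1\cdots\widehat{\eta_i}\cdots\eta_k .$$

Then $C_{ji}=\delta_{ji}\partial^{k-1}+$ terms of lower order. Anticommutativity and the relation $[\eta_i,\zeta]=\theta_i$ give, respectively,

$$\sum_jM_{lj}C_{ji}=\delta_{li}\mathbf D,\qquad \sum_iC_{ii}=[\mathbf D,\zeta].$$

Put $y_i(\zeta)=\sum_j\mathbf e_j\otimes C_{ji}\big(K(\zeta,z)v\big)$. Since $\mathbf D(Kv)=0$, the first identity gives $y_i'=Ly_i$. Moreover $y_i(z)=\xi_i$, so $y_i=\Phi\xi_i$. The second identity gives

$$\sum_i(y_i,\xi_i)=\big([\mathbf D,\zeta]Kv,v\big)=\kappa.\qquad ∎$$

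Let the segment $[z,\zeta]$ be at distance at least $d$ from the zeros of $W$. By (5), $\|L\|\le2n/d$ on it, and $\|\Phi(\zeta,z)\|\le e^{n|\zeta-z|/d}$, since only the Hermitian part contributes to the growth of the norm. As $\Phi_z=-\Phi L(z)$, we obtain

$$|\kappa_z(\zeta,z)|\le\frac{2kn}{d}\,e^{n|\zeta-z|/d}.\tag{6}$$

Inequality (6) holds for every $V$, generic or not. Indeed, if generic spaces converge to $V$, their suitably normalized Wronskians converge to $W$, and their functions $\kappa$ converge locally uniformly away from its zeros.

**3.** From now on $V$ is arbitrary.

**Lemma 3.** *Let $W\ne0$ in $|z|<1$, and let $T=(k-1)/(25n)$. Then $\psi\ne0$ and $|\psi_z/\psi|<4n$ for $|\zeta|,|z|\le T$.*

*Proof.* The function $(\zeta-z)K(\zeta,z)$ vanishes to order $k$ at $\zeta=z$. By (4) and variation of constants,

$$(\zeta-z)K(\zeta,z)=\int_z^\zeta K(\zeta,y)\,\kappa(y,z)\,dy.$$

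Differentiate in $z$. The term $-kK(\zeta,z)$ appears on both sides and cancels. What remains is the Volterra equation

$$\psi_z(\zeta,z)=\int_0^1s^{k-1}\,\psi(\zeta,y)\,\kappa_z(y,z)\,ds,\qquad y=\zeta+s(z-\zeta).\tag{7}$$

Since $T<1/25$, we may use (6) with $d=24/25$. At $z=\zeta$ we have $\psi=1$ and $|\psi_z|\le25n/12$, so the assertion holds there.

Fix $\zeta$ and move $z$ away from it along a segment in the disc. Suppose that $z$ is the first point at which the assertion fails. Integration of the logarithmic derivative along the segment gives $\psi(\zeta,z)\neq0$ and

$$|\psi(\zeta,y)|\le|\psi(\zeta,z)|\,e^{4n|y-z|}.$$

Now $|y-z|\le2T(1-s)$, $\;2Tn(4+25/24)<0.41(k-1)$, and $e^{1-s}\le1/s$. Hence (6) and (7) give

$$\Big|\frac{\psi_z}{\psi}(\zeta,z)\Big|\le\frac{25kn}{12}\int_0^1s^{0.59(k-1)}ds\le\frac{25n}{12\cdot0.59}<4n,$$

which is a contradiction. ∎

**4.** The Cauchy function concerns elements of $V$ with $k-1$ coincident zeros. The next theorem passes to $k$ arbitrary zeros. It does not involve the degree.

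**Theorem 1.** *Let $V$ be a space of polynomials of dimension $k\ge2$, and let $T>0$. Suppose that*

$$W(z)\ne0,\qquad\psi(\zeta,z)\ne0,\qquad\Big|\frac{\psi_z}{\psi}\Big|\le\frac{k-1}{6T}\qquad\text{for }|\zeta|,|z|\le T.$$

*Then no nonzero element of $V$ has $k$ zeros, counted with multiplicity, in $|z|\le T/400$.*

*Proof.* After a dilation, $T=80$, and the zeros in question lie in $|z|\le1/5$. We remove them one at a time, as in the proof of Grace's theorem by polar derivatives. The difficulty is to keep the losses in the $k-1$ steps from accumulating. We overcome it with a weighted $\ell^1$ norm of coefficients, in which the linear part of each step absorbs the errors. This device is borrowed from the small-data theory of parabolic equations ⁽¹²⁾.

a) *One step.* Call a space $U$ of polynomials, of dimension $l\ge1$, *proper* if its Wronskian does not vanish at $0$ and its function $\psi$ satisfies $\psi(\zeta,0)\ne0$ for $|\zeta|\le20$. For proper $U$ with $l\ge2$ put

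$$\gamma=-\frac1{l-1}\Big[\frac{\psi_z}{\psi}(\zeta,z)-\frac{\psi_z}{\psi}(z,z)\Big],\qquad g=\frac1{\zeta-z}+\gamma,$$

$$E=g_z-g^2=\gamma_z-\frac{2\gamma}{\zeta-z}-\gamma^2 .$$

Since $\gamma(z,z)=0$, both $\gamma$ and $E$ are holomorphic near $\{|\zeta|\le20\}\times\{0\}$. We write $\equiv$ for equality up to a function of $z$ alone. Thus $K_z/K\equiv-(l-1)g$.

Fix $c$ with $|c|\le1/5$, and put

$$\Delta X=\frac{X(\zeta,z)-X(c,z)}{\zeta-c},\qquad q=1+(\zeta-z)(z-c)\Delta\gamma .$$

Then

$$g(\zeta,z)-g(c,z)=\frac{(\zeta-c)\,q}{(\zeta-z)(z-c)}.\tag{8}$$

Consider the space $\widetilde U=\{h/(\zeta-c):h\in U,\ h(c)=0\}$, whose objects will carry a tilde. Its dimension is at least $l-1$.

Suppose that $\tilde h\in\widetilde U$ vanishes to order $l-1$ at $0$. Then $(\zeta-c)\tilde h$ is a multiple of $\zeta^{l-1}\psi(\zeta,0)$ that is divisible by $\zeta^{l-1}(\zeta-c)$. As $\psi(c,0)\ne0$, this forces $\tilde h=0$. So $\dim\widetilde U=l-1$, and the Wronskian of $\widetilde U$ does not vanish at $0$.

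For small $z\ne c$, the function $K(\zeta,z)[g(\zeta,z)-g(c,z)]$ of $\zeta$ is a linear combination of $K$ and $K_z$, and so belongs to $U$. By (8) it is proportional to $(\zeta-c)(\zeta-z)^{l-2}\psi q$. Since $\psi q=1$ at $\zeta=z$, we conclude that

$$\tilde\psi=\psi q.\tag{9}$$

Let $l\ge3$, and put $\varepsilon=1/(l-2)$ and $H=(\zeta-z)(z-c)\Delta E/q$. Take the logarithmic derivative of $\widetilde K$ in $z$, and use $g_z=g^2+E$ and (8):

$$-(l-2)\tilde g\equiv-(l-1)g+\frac{g_z(\zeta,z)-g_z(c,z)}{g(\zeta,z)-g(c,z)}\equiv-(l-2)g+H.$$

Both $\tilde g-g$ and $H$ vanish at $\zeta=z$. Therefore

$$\tilde\gamma=\gamma-\varepsilon H,\qquad \widetilde E=E-\varepsilon H_z+2\varepsilon gH-\varepsilon^2H^2.\tag{10}$$

b) *Norms.* For $X=\sum X_{ij}\zeta^iz^j$ put $X^*=X-X(0,z)$ and

$$|X|_m=\sum_{j<m}\sum_i|X_{ij}|20^i,\qquad \|X\|_m=\sum_{j<m}\sum_i(j+1)|X_{ij}|20^i.$$

Both expressions are submultiplicative and nondecreasing in $m$, and both vanish for $m=0$. Further,

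$$|X^*|_m\le|X|_m\le\|X\|_m\le m|X|_m,\qquad |X_z|_{m-1}\le\|X\|_m,\qquad \|\Delta X\|_m\le\frac{\|X^*\|_m}{19.8}.$$

Also $\|\zeta-z\|_m\le22$, $\|z-c\|_m\le2.2$ and $|z-c|_m\le1.2$. Define

$$\sigma(U)=\|\gamma\|_{l-1}+12\,|E^*|_{l-2}.$$

We claim that *if $U$ is proper, $l\ge2$ and $\sigma(U)\le1/100$, then $\widetilde U$ is proper, and $\sigma(\widetilde U)\le\sigma(U)$ when $l\ge3$.*

First,

$$\|q-1\|_{l-1}\le\frac{22\cdot2.2}{19.8\cdot100}<\frac1{40}.$$

Hence $q(\zeta,0)\ne0$ for $|\zeta|\le20$, and $\widetilde U$ is proper by (9). Also $\|1/q\|_{l-1}\le40/39$.

Now let $l\ge3$. Put $m=l-2=1/\varepsilon$, $\mu=|E^*|_m$ and $\nu=\|E^*\|_m$, so that $\varepsilon\nu\le\mu\le1/1200$. Then $\|H\|_m\le3\nu$, and by (10)

$$\|\tilde\gamma\|_m\le\|\gamma\|_m+3\varepsilon\nu.\tag{11}$$

Writing $\zeta-z=(\zeta-c)-(z-c)$, we find

$$H\equiv(z-c)E^*-(z-c)^2\Delta E-(q-1)H.$$

Thus (10) becomes $\widetilde E\equiv E^*-\varepsilon(zE^*)_z+\varepsilon Y$, where

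$$Y=cE^*_z+\big((z-c)^2\Delta E\big)_z+\big((q-1)H\big)_z+\frac{2(z-c)\Delta E}{q}+2\gamma H-\varepsilon H^2.$$

In the norm $|\cdot|_{m-1}$ the six terms are at most

$$0.2\nu,\quad0.25\nu,\quad0.075\nu,\quad0.125\nu,\quad0.06\nu,\quad9\varepsilon\nu^2\le0.01\nu.$$

Hence $|Y|_{m-1}\le3\nu/4$.

The operation $X\mapsto X-\varepsilon(zX)_z$ multiplies the coefficient of $z^j$ by $1-(j+1)/m$, which is nonnegative for $j<m$. Therefore $|E^*-\varepsilon(zE^*)_z|_m=\mu-\varepsilon\nu$, and

$$|\widetilde E^*|_{m-1}\le\mu-\varepsilon\nu/4.\tag{12}$$

Adding (11) to twelve times (12) proves the claim.

c) *The initial space.* The space $V$ is proper. The function $\chi=\psi_z/((k-1)\psi)$ satisfies $|\chi|\le1/480$ for $|\zeta|,|z|\le80$. By Cauchy's inequalities, the Taylor series of $b=[\chi(\zeta,z)-\chi(z,z)]/(\zeta-z)$ is majorized by that of

$$\frac1{38400}\Big(1-\frac\zeta{80}\Big)^{-1}\Big(1-\frac z{80}\Big)^{-2}.$$

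So $\|b\|_m\le4\cdot10^{-5}$ and $|b_z|_m\le10^{-6}$ for all $m$. Since

$$\gamma=-(\zeta-z)b,\qquad E=3b-(\zeta-z)b_z-\gamma^2,$$

we get $\|\gamma\|_m<10^{-3}$ and $|E|_m<2\cdot10^{-4}$. Hence $\sigma(V)<1/100$.

Suppose now that a nonzero $h\in V$ has zeros $c_1,\dots,c_k$ in $|z|\le1/5$. Apply the claim successively with $c=c_1,\dots,c_{k-1}$. We reach a proper one-dimensional space containing $h/\prod_{j<k}(\zeta-c_j)$. This polynomial is then a nonzero multiple of the function $\psi(\zeta,0)$ of that space, so it cannot vanish at $c_k$. This contradiction proves the theorem. ∎

**5.** We return to problem (2).

**Theorem 2.** *Let $1\le p\le n-1$. If $\Omega\ne0$ in $|z|<1$, then no nonzero element of $V$ has $n+1-p$ zeros, counted with multiplicity, in $|z|\le10^{-4}(1-p/n)$. The inequalities (3) hold. Moreover, $R(n,1)=1$, whereas $R(n,p)<1$ for $p\ge2$.*

*Proof.* For $T=(k-1)/(25n)$ we have $4n<(k-1)/(6T)$ and $T/400=10^{-4}(1-p/n)$. Thus Lemma 3 and Theorem 1 give the first assertion. Kolmogorov's theorem then gives the lower bound in (3).

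For the upper bounds put $w=(1+z)/(1-z)$, which maps the unit disc onto the right half-plane. We identify a polynomial $h(w)$ of degree at most $n$ with the polynomial $(1-z)^nh(w)$ in $z$. Every $k$-dimensional space of these is defined by $p$ independent relations. By Kolmogorov's theorem, it suffices to exhibit spaces with no $k$-fold zeros in $\operatorname{Re}w>0$ that contain an element with $k$ suitably placed distinct zeros.

Take first the span of $1,w,\dots,w^{k-2},w^n$. Differentiating $k-1$ times shows that no nonzero element has a $k$-fold zero at a point $w\ne0$. The space contains

$$w^n+\prod_{j=1}^{k-2}(w-j\epsilon).$$

As $\epsilon\to+0$, this polynomial has, by Rouché's theorem, the $k-2$ zeros $j\epsilon(1+o(1))$ and two zeros tending to $e^{\pm i\pi/(p+1)}$. For $p\ge2$ these $k$ zeros lie in $\operatorname{Re}w>0$, so $R(n,p)<1$. For $p=1$ the corresponding points $z$ tend to the unit circle, so $R(n,1)\le1$, and Grace's theorem gives equality. In particular, the upper bound in (3) holds when $n<2(k-1)$.

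Now let $m=\lfloor n/(k-1)\rfloor\ge2$, and take the span of $1,w^m,\dots,w^{(k-1)m}$. The function $w^m$ is locally univalent for $w\neq0$, so again there are no $k$-fold zeros in $\operatorname{Re}w>0$. For distinct $z_1,\dots,z_{k-2}$ near $0$, the element

$$(w^m+1)\prod_j\big(w^m-w(z_j)^m\big)$$

vanishes at these points and at $z=\pm i\tan(\pi/2m)$. Therefore

$$R(n,p)\le\tan\frac\pi{2m}\le\frac2m\le\frac{3(k-1)}n .\qquad ∎\tag{13}$$

An affine change of variable gives the exact order of the constant in the localisation lemma of ⁽⁵⁾.

**Corollary.** *Let $2\le k\le n$. Suppose that a $k$-dimensional space of polynomials of degree at most $n$ contains a nonzero polynomial with $k$ zeros in $|z-z_0|\le\varrho$. Then the Wronskian of the space has a zero in*

$$|z-z_0|\le10^4\,\frac n{k-1}\,\varrho .$$

*For no pair $n,k$ can $10^4$ be replaced by a number less than $1/3$.*

For the largest admitted number of relations, the second example above is asymptotically extremal.

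**Theorem 3.** *For $n\ge2$,*

$$\frac\pi{2n+\pi}\le R(n,n-1)\le\tan\frac\pi{2n}.$$

*In particular, a nonconstant rational function of degree at most $n$ with no critical points in $|z|<1$ is univalent in $|z|<\pi/(2n+\pi)$.*

*Proof.* The upper bound is (13) with $k=2$. Write $\mathcal D=\partial^2+b_1\partial+b_2$. The elements of $V$, divided by $\sqrt W$, satisfy

$$y''+Qy=0,\qquad Q=b_2-b_1'/2-b_1^2/4.$$

Here $\kappa=2K_\zeta+b_1(\zeta)K$. At $\zeta=z$ this gives $\kappa_\zeta=-b_1$ and $\kappa_{\zeta\zeta}=b_1^2-2b_2$. For generic $V$, Lemma 2 therefore yields $2\langle L\rangle=-b_1$ and $2\langle L^2+L'\rangle=b_1^2-2b_2$. It follows that

$$-Q=\langle L^2\rangle-\langle L\rangle^2.$$

In the notation of (5),

$$\operatorname{Re}(-\omega^2Q)=\big(\langle A^2\rangle-\langle A\rangle^2\big)-\big(\langle B^2\rangle-\langle B\rangle^2\big)\le n^2/d^2 .$$

As $\omega$ is an arbitrary unimodular number, $|Q|\le n^2/d^2$. By continuity this holds for every $V$.

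If $W\neq0$ in the unit disc and $R=\pi/(2n+\pi)$, then for $|z|<R$ we obtain

$$|Q|\le\frac{n^2}{(1-R)^2}=\frac{\pi^2}{4R^2}.$$

By Nehari's theorem ⁽¹³⁾, this inequality prevents a nontrivial solution from having two zeros in $|z|<R$. For the last assertion, take for $V$ the span of the coprime numerator and denominator. ∎

**Remark 1.** For polynomials the corresponding sharp radius is $\sin(\pi/n)$, by the Alexander–Kakeya theorem ⁽⁴⁾. Passing to rational functions thus halves it asymptotically.

**Remark 2.** The constant $10^{-4}$ has not been optimized. We do not know whether $R(n,p)\to1$ for fixed $p\ge2$ as $n\to\infty$, or whether $R(n,n-1)=\tan(\pi/2n)$ for all $n$.

**6.** We turn to the inverse problem. In ⁽²⁾ one starts from a polynomial $F(a^*;z)$, some of its deviation points $z_1,\dots,z_r$, and weights $\lambda_s>0$. Let $\omega_s$ be the complex conjugate of the sign of $F(a^*;z_s)-f(z_s)$. One then chooses $p$ relations, satisfied by $a^*$, such that a combination of their left sides is the functional

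$$h\mapsto\sum_{s=1}^r\lambda_s\omega_sh(z_s).$$

This makes $F(a^*;z)$ a solution already on the set $\{z_s\}$. The remaining $p-1$ relations are at our disposal. When $r$ is small, no choice of them can move all the zeros of $\Omega$ far from the points $z_s$.

**Theorem 4.** *Let $1\le p\le n-1$, and let $F(a^*;z)$ solve problem (2) with $\rho>0$. Suppose that it also solves the problem, under the same relations, on a set of $r\le n+1-p$ of its deviation points, and that these lie in $|z-z_0|\le\varrho$. Then $\Omega$ has a zero in*

$$|z-z_0|\le10^4\,\frac n{n-p}\,\varrho .$$

*Proof.* We may assume $\varrho>0$. Complete the given points to $k$ distinct points of the disc $|z-z_0|\le\varrho$. If $\Omega$ had no such zero, then by the Corollary the evaluation map at these $k$ points would be injective on $V$, and hence onto $\mathbb C^k$. Adding a suitable element of $V$ to $F(a^*;z)$ would give a polynomial that satisfies (1) and coincides with $f$ at the $r$ given points. But the least deviation on those points is $\rho>0$. ∎

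The bound on $r$ cannot be raised. If the relations prescribe the $p$ leading coefficients, then $\Omega$ is a nonzero constant. Yet on any $n+2-p$ points the least deviation is positive for a suitable $f$, and all these points are then deviation points.
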